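# The sharp exponent for shrinking projections in finite dimensions, with rates for variational inequality and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Project a fixed starting point onto a decreasing sequence of closed convex subsets of $\mathbb R^d$, $d\ge2$, with nonempty intersection. We prove that the distances from each projection to the next set have a uniformly bounded sum of $p$th powers for every $p>p_d$, where
$$p_2=1,\qquad p_3=4/3,\qquad p_{d+2}=1+p_d/2.$$
The bound depends only on $d$, $p$ and the distance to the intersection, and no such bound holds for $p<p_d$. Consider the shrinking projection method with one half-space for a monotone Lipschitz variational inequality and one for a nonexpansive, possibly nonself, mapping. If the domain has dimension $d$ and a common solution exists, its best residual after $n$ steps has worst-case order $n^{-1/p_d+o(1)}$. No error bound or boundedness is assumed. The upper bound also holds, up to the prescribed error terms, for Ge's algorithm with variable coefficients.

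**Keywords:** shrinking projection method; extragradient method; asymptotically strict pseudocontraction in the intermediate sense; rate of convergence.

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$. A mapping $A:C\to H$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in C$. We write
$$\Omega=\{u\in C:\langle Au,v-u\rangle\ge0\ \ \forall v\in C\}$$
for the solution set of its variational inequality, and $F(S)$ for the fixed point set of a mapping $S$. We call $S$ *nonexpansive* if it is $1$-Lipschitz, and *quasi-nonexpansive* if $\|Sx-q\|\le\|x-q\|$ for $x\in C$, $q\in F(S)$.

Following [1], $S:C\to C$ is an *asymptotically $\kappa$-strict pseudocontraction in the intermediate sense*, $0\le\kappa<1$, if there are nonnegative null sequences $\{\gamma_n\}$, $\{c_n\}$ such that
$$\|S^nx-S^ny\|^2\le(1+\gamma_n)\|x-y\|^2+\kappa\|(I-S^n)x-(I-S^n)y\|^2+c_n\tag{1.1}$$
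for all $x,y\in C$ and $n\ge1$.

Nadezhkina and Takahashi [2] approximated a point of $F(S)\cap\Omega$, for nonexpansive $S$, by joining the extragradient method [3] to the CQ method [4]. Ceng and Yao [5] treated the class (1.1) under boundedness assumptions and a condition on the iterates. Ge [6] removed these hypotheses by using variable coefficients and the shrinking sets of Takahashi, Takeuchi and Kubota [7].

**Theorem A** (see [6, Theorem 3.1]). *Let $A$ be monotone and $L$-Lipschitz, and let $S:C\to C$ be uniformly continuous and satisfy (1.1). Suppose that $F(S)\cap\Omega$ has a point within distance $r_0$ of $x_1\in C$. Put $C_0=C$ and*
$$\begin{cases}y_n=P_C(x_n-\lambda_nAx_n),\quad t_n=P_C(x_n-\lambda_nAy_n),\\ z_n=(1-\alpha_n-\hat\beta_n)x_n+\alpha_nt_n+\hat\beta_nS^nt_n,\\ C_n=\{z\in C_{n-1}:\|z_n-z\|^2\le\|x_n-z\|^2-(\alpha_n-\kappa)\hat\beta_n\|t_n-S^nt_n\|^2+\theta_n\},\\ x_{n+1}=P_{C_n}x_1.\end{cases}\tag{1.2}$$
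*Here $\hat\beta_n=\beta_n/(1+\|x_n-x_1\|^2)$ and $\theta_n=\beta_n(2\gamma_n(1+r_0^2)+c_n)$. The parameters satisfy $\alpha_n\in(a,1)$, $\beta_n\in(b,1-a)$ and $\lambda_n\in(b/L,(1-a)/L)$, with $a\in(\kappa,1)$ and $b\in(0,1-a)$. Then $\{x_n\}$ converges strongly to a point of $F(S)\cap\Omega$.*

We always assume $\alpha_n+\hat\beta_n\le1$, which is implicit in the proof in [6].

One may also give each operator its own half-space, as is done for families of mappings in [8]. For a nonexpansive $S:C\to H$, and with $C_0,y_n,t_n,\lambda_n$ as above, this yields
$$\begin{cases}C_n=\{z\in C_{n-1}:\|t_n-z\|\le\|x_n-z\|,\ \|Sx_n-z\|\le\|x_n-z\|\},\\ x_{n+1}=P_{C_n}x_1.\end{cases}\tag{1.3}$$

The proof of Theorem A rests on the convergence of projections onto decreasing convex sets [9] and gives no rate. The standard estimate $\sum\|x_{n+1}-x_n\|^2<\infty$ gives a best residual of order $n^{-1/2}$. Pang [10] obtained rates for Haugazeau's form of the CQ method under linear regularity. However, the purpose of [6] was to dispense with hypotheses that are hard to verify beforehand. This leads to two problems.

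1. Without any regularity assumption, does keeping all the half-spaces improve the rate $n^{-1/2}$ in finite dimensions?
2. If it does, what is the correct exponent?

The usual packing argument for cutting planes [11, Proposition 1] allows $\varepsilon^{-d}$ steps for accuracy $\varepsilon$, so it gives no improvement for $d\ge2$. We show that the first answer is nevertheless positive in every dimension. The critical exponent for shrinking projections is
$$p_{2m}=2-2^{1-m},\qquad p_{2m+1}=2-\tfrac23\,2^{1-m}\qquad(m\ge1).$$
The worst-case rate of (1.3) is $n^{-1/p_d+o(1)}$, with the following first values.

| $d=\dim C$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| $1/p_d$ | $1$ | $3/4$ | $2/3$ | $3/5$ | $4/7$ | $6/11$ |

The upper bound also covers (1.2), up to the terms $\sqrt{\theta_n}$. For (1.2) we prove sharpness of the summability exponent only in the larger class where (1.1) is required for $y\in F(S)$.

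Our proof borrows the idea of grouping comparable caps of a convex body [12, 13] and that of estimating a cap together with its polar [14]. We combine them with an induction on scales that lowers the dimension by two.

## 2 Preliminaries

We use the following notation.

- $\dim C$ is the dimension of the affine hull of $C$.
- $Q^k=[-1,1]^k$, and $Q^0$ is a point.
- $X\lesssim Y$ means $X\le cY$ with $c$ depending only on the dimension, and $X\asymp Y$ means $X\lesssim Y\lesssim X$.
- For a finite sequence $u=\{u_n\}$, $V(u)$ is the maximum of $(\sum_i\|u_{n_{i+1}}-u_{n_i}\|^2)^{1/2}$ over $n_1<n_2<\cdots$. It is a seminorm and does not increase on passing to a subsequence.

**Lemma 2.1** [15]. *For each convex body $G\subset\mathbb R^k$ there are a point $o$ and an ellipsoid $E$ centered at $0$ with $o+E\subset G\subset o+kE$.*

**Lemma 2.2** [16]. *A nonexpansive mapping from a subset of a Euclidean space into a Euclidean space has a nonexpansive extension to the whole space.*

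**Lemma 2.3** [6, proof of Theorem 3.1, Step 1]. *If $A$ is monotone and $L$-Lipschitz, $0<\lambda_nL<1$ and $q\in\Omega$, then $\|t_n-q\|\le\|x_n-q\|$. If, moreover, (1.1) holds for $y\in F(S)$, then every $q\in F(S)\cap\Omega$ with $\|q-x_1\|\le r_0$ lies in all the sets $C_n$ of (1.2).*

A *chain of depth $\delta$ in dimension $k$* is a sequence of affine functions $\ell_n(\xi)=\psi_n+\langle\xi,u_n\rangle$, $1\le n\le N$, together with points $\xi_n\in Q^k$, such that
$$\ell_n(\xi_n)\ge\ell_m(\xi_n)+\delta\qquad(m>n).$$
It has *size at most $T$* if $|\psi_n|\le T$, $\|u_n\|\le T$ and $V(u)\le T$.

For $T\ge1$, let $N_k(T)$ be the greatest length of a chain of depth $1$ and size at most $T$. Distinct terms satisfy $|\psi_n-\psi_m|+\sqrt k\|u_n-u_m\|\ge1$, so
$$N_k(T)\lesssim T^{k+1}.\tag{2.1}$$

Given a chain of depth $1$ and a number $K\ge1$, put
$$\sigma_n=\max_{m\ge n}\ell_m,\qquad f_n=\sigma_n-\ell_n,\qquad G_n=\{\xi\in Q^k:f_n(\xi)\le K\},$$
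$$\sigma_n^*(v)=\max_{\xi\in Q^k}(\langle\xi,v\rangle-\sigma_n(\xi)),\qquad e_n(v)=\langle\xi_n,v\rangle-\ell_n(\xi_n).$$
The function $f_n$ is convex, nonnegative and zero at $\xi_n$. As $n$ grows, $\sigma_n$ decreases and $\sigma_n^*$ increases.

**Lemma 2.4.** *Let $n<N$.*

1. *$\ell_n\ge\sigma_{n+1}+\frac12$ on $G_n':=\xi_n+(G_n-\xi_n)/(4K)$.*
2. *$\sigma_n^*(v)\ge e_n(v)$ and $\sigma_{n+1}^*(v)\ge e_n(v)+1$.*
3. *If $|\langle\xi-\xi_n,v-u_n\rangle|\le s\le K$ for all $\xi\in G_n$, then $\sigma_n^*(v)\le e_n(v)+s$.*

*Proof.* The convex function $\sigma_{n+1}-\ell_n$ is at most $K$ on $G_n$ and at most $-1$ at $\xi_n$. This gives (1). Taking $\xi=\xi_n$ gives (2). For (3), write
$$\langle\xi,v\rangle-\sigma_n(\xi)=e_n(v)+\langle\xi-\xi_n,v-u_n\rangle-f_n(\xi).$$
On $G_n$ this is at most $e_n(v)+s$. If $\xi\in Q^k\setminus G_n$, then $\xi_n+K(\xi-\xi_n)/f_n(\xi)\in G_n$. Hence $\langle\xi-\xi_n,v-u_n\rangle\le sf_n(\xi)/K\le f_n(\xi)$. ∎

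**Lemma 2.5.** *Consider a chain of depth $1$ in dimension $1$ with $|\psi_n|,|u_n|\le T$, where $T\ge1$. Then $N\lesssim T^{3/2}$. If also $V(u)\le T$, then $N\lesssim T^{4/3}$.*

*Proof.* We have $\sigma_1-\sigma_N\le4T$ on $Q^1$, and so $\sigma_N^*-\sigma_1^*\le4T$. Take $K=1$ and let $g_n$ be the length of $G_n$. Since $f_n$ is $2T$-Lipschitz, $g_n\ge1/(2T)$.

By Lemma 2.4, $\sigma_n-\sigma_{n+1}\ge\frac12$ on an interval of length $g_n/4$. The same lemma gives $\sigma_{n+1}^*(v)-\sigma_n^*(v)\ge\frac12$ for $|v-u_n|\le1/(2g_n)$. Integrating over $Q^1$ and $[-2T,2T]$, respectively, we get
$$\sum_{n<N}g_n\le64T,\qquad\sum_{n<N}g_n^{-1}\le32T^2.$$
The first assertion follows from the Cauchy–Schwarz inequality.

For the second, divide $Q^1$ into closed cells of length $1/M$, where $M=\lceil T^{1/3}\rceil$, and assign to each $\xi_n$ a cell containing it. Split $\{1,\dots,N-1\}$ into maximal runs $[i,j]$ of consecutive indices with the same cell.

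Some endpoint $s$ of that cell satisfies $f_{j+1}(s)\le f_{j+1}(\xi_j)$. Indeed, if $j<N-1$ we take an endpoint between $\xi_j$ and $\xi_{j+1}$, and otherwise $f_{j+1}=0$. Since $f_{j+1}(\xi_j)\le(\ell_j-\ell_{j+1})(\xi_j)-1$, it follows that
$$\sigma_{j+1}(s)\le\ell_j(s)-1+|u_{j+1}-u_j|/M.$$
Also $\ell_{n+1}(s)\le\ell_n(s)-1+|u_{n+1}-u_n|/M$ for $i\le n<j$. Therefore
$$\sum_{n=i}^j\big(1-|u_{n+1}-u_n|/M\big)\le\sigma_i(s)-\sigma_{j+1}(s).$$
There are $2M+1$ possible values of $s$. Summing over the runs gives $N-1-T\sqrt N/M\le4T(2M+1)$, so $N\lesssim T^{4/3}$. ∎

For $M=2^s\ge2$, order $\{0,\dots,M-1\}^2$ recursively by listing the lower left, lower right, upper left and upper right quadrants in turn. This is the *Z-order*, which underlies Lebesgue's space-filling curve [17].

**Lemma 2.6.** *In the Z-order, a later point exceeds an earlier point in at least one coordinate. The sequence obtained by running through the order $n$ times has $V^2\le8nM^2\log_2M$.*

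*Proof.* Two points lie in different quadrants of the smallest dyadic square containing both. This gives the first assertion.

In a subsequence of one run, each dyadic square is the smallest such square for at most three consecutive pairs. The $M^2/4^i$ squares of side $2^i$ thus contribute at most $6M^2$, for each $1\le i\le s$. Each of the at most $n-1$ passages between runs contributes at most $2M^2$. ∎

## 3 Results and proofs

**Theorem 3.1.** *For every $k\ge0$,*
$$q_k:=\limsup_{T\to\infty}\frac{\log N_k(T)}{\log T}\le p_{k+2}.$$

*Proof.* The cases $k=0,1$ follow from (2.1) and Lemma 2.5. Let $k\ge2$ and $2\le K\le T$, and take a chain of depth $1$ and size at most $T$.

For $n<N$, the set $G_n$ contains all points of $Q^k$ within $1/(2T)$ of $\xi_n$. Choose $o_n+E_n\subset G_n\subset o_n+kE_n$ by Lemma 2.1. The semiaxes of $E_n$ are $\gtrsim1/T$ and at most $\sqrt k$.

Classify the indices by the dyadic ranges of the volume and of the two largest semiaxes of $E_n$. There are $\lesssim\log^3T$ types. Fix a nonempty type $J$, whose two largest semiaxes lie in $[\tau_1,2\tau_1)$ and $[\tau_2,2\tau_2)$, with $\tau_1\ge\tau_2$. We estimate $|J|$ in five steps.

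**Step 1.** We claim that
$$|J|\,\tau_1\tau_2\lesssim K^2N_{k-2}(6T).\tag{3.1}$$

For $n\in J$, the set $G_n'$ contains a planar ellipse of area $\gtrsim\tau_1\tau_2/K^2$. By the Cauchy–Binet formula, its projection onto some coordinate plane has comparable area. Averaging over the coordinate planes and over $Q^2$, we find a section of $Q^k$, obtained by fixing two coordinates, that meets $\gtrsim|J|\tau_1\tau_2/K^2$ of the sets $G_n'$.

By Lemma 2.4(1), the restrictions of the corresponding $\ell_n$ to this section form a chain of depth $\frac12$ in dimension $k-2$. Its size is at most $3T$, and (3.1) follows.

**Step 2.** We claim that $J$ splits into $\lesssim N_k(T/K)$ *classes*, each with an ellipsoid $B$ such that
$$G_m\subset B,\qquad|\ell_m-\ell_{m'}|\le K/4\ \text{ on }B\tag{3.2}$$
for all $m,m'$ in the class. Here $B$ is a translate of $\mu E_n$ for some $n\in J$, and $\mu\ge k$ depends only on $k$.

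Take the least unused $n\in J$ as a leader. Form a group from $n$ and all unused $m\in J$ with $\ell_m(o_n)>\ell_n(o_n)-K$, and repeat. The leaders, with the points $o_n$, form a chain of depth $K$. So there are at most $N_k(T/K)$ groups.

Let $m$ belong to the group of $n$. The affine function $\ell_m-\ell_n$ is at most $K$ on $o_n+E_n$ and at least $-K$ at $o_n$. By the symmetry of $E_n$,
$$|\ell_m-\ell_n|\le(2t+1)K\quad\text{on }o_n+tE_n\qquad(t\ge0).\tag{3.3}$$
In particular, $f_m\le f_n+\ell_n-\ell_m\le(2k+2)K$ on $G_n$. Convexity now gives
$$\xi_m+(G_n-\xi_m)/(2k+2)\subset G_m.$$

Temporarily use affine coordinates in which $o_n+E_n$ is the unit ball. Then $G_m$ contains the ball of radius $1/(2k+2)$ about $\xi_m-\xi_m/(2k+2)$. Its volume is $\lesssim1$, because $m$ and $n$ have the same type. By convexity, its diameter is $\lesssim1$. Since $G_m$ also contains $\xi_m$, we get $\|\xi_m\|\lesssim1$. Thus $G_m\subset B:=o_n+\mu E_n$ for a suitable $\mu$.

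Give the $(k+1)$-dimensional space of affine functions the supremum norm on $B$. By (3.3), the functions of the group lie in a ball of radius $(2\mu+1)K$. They can therefore be divided into $\lesssim1$ sets of diameter at most $K/4$. This proves the claim.

**Step 3.** Put $\rho=\min\{T,1/(8\mu\tau_2)\}$. Split $J$ into consecutive *blocks*: a block starting at $n$ continues as long as $\|u_m-u_n\|\le\rho$. Since $V(u)\le T$, there are at most $2T^2/\rho^2$ blocks. Call an index *final* if its class has no member in a later block. We claim that
$$\#\{\text{final indices}\}\lesssim K^{3/2}N_k(T/K).\tag{3.4}$$

Consider the indices common to one class and one block. Project their points $\xi_m$ orthogonally onto a longest axis of $B$. Each point moves by at most $2\mu\tau_2$, while $\|u_m-u_{m'}\|\le2\rho$. Hence the value of $\ell_m-\ell_{m'}$ at that point changes by at most $\frac12$.

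Restrict these functions to the axis, parametrized by $[-1,1]$, and subtract one of them from all. We obtain a one-dimensional chain of depth $\frac12$, whose coefficients are at most $K/4$ in absolute value by (3.2). Its length is $\lesssim K^{3/2}$ by the first part of Lemma 2.5. The final indices of a class lie in one block, so (3.4) follows from Step 2.

**Step 4.** We claim that
$$\#\{\text{nonfinal indices}\}\lesssim K(T+T^2\tau_1\tau_2).\tag{3.5}$$

Fix a block. For a nonfinal $n$ in it, whose class has ellipsoid $B$, let
$$U_n=\{v:\|v-u_n\|\le\rho,\ |\langle\xi-\xi_n,v-u_n\rangle|\le\tfrac12\ \ \forall\xi\in B\}.$$
The largest semiaxis of $B-B$ is at most $4\mu\tau_1$, and the others are at most $4\mu\tau_2$. So $U_n$ contains an ellipsoid with semiaxes $\min\{\rho,1/(8\mu\tau_1)\},\rho,\dots,\rho$. Thus
$$\operatorname{vol}U_n\gtrsim\rho^k/(1+\rho\tau_1).\tag{3.6}$$

Let $v\in U_n$. Lemma 2.4(2),(3) gives
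$$\sigma_{n+1}^*(v)-\sigma_n^*(v)\ge\tfrac12.\tag{3.7}$$
Choose $m$ in the same class as $n$ and in a later block. By (3.2),
$$|\langle\xi-\xi_m,v-u_m\rangle|\le1+K/2\le K\qquad(\xi\in G_m),$$
and $e_m(v)\le e_n(v)+K/4+\frac12$. Another use of Lemma 2.4 yields
$$\sigma_m^*(v)\le e_m(v)+K\le\sigma_n^*(v)+2K.\tag{3.8}$$

Apply (3.8) to the first nonfinal $n$ of the block with $v\in U_n$. Every such index of the block lies in $[n,m)$ and contributes an increment (3.7). So $v$ belongs to at most $4K$ of these sets.

All these sets lie in one ball of radius $2\rho$. By (3.6), the block has $\lesssim K(1+\rho\tau_1)$ nonfinal indices. Their total number is therefore $\lesssim KT^2(\rho^{-2}+\tau_1\rho^{-1})$. Since $\rho^{-1}\lesssim T^{-1}+\tau_2$ and $\tau_2\le\tau_1\lesssim1$, we obtain (3.5).

**Step 5.** We claim that $q_k\le\max\{3/2,\ 1+q_{k-2}/2\}$.

Combining (3.1), (3.4) and (3.5) gives
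$$|J|\lesssim K^{3/2}N_k(T/K)+KT+K^3T^2N_{k-2}(6T)/|J|.$$
Solve this inequality for $|J|$ and sum over the types:
$$N_k(T)\lesssim K^{3/2}\Big(N_k(T/K)+T\sqrt{N_{k-2}(6T)}\Big)\log^3T.$$
Take $K=T^\eta$ with $0<\eta<1$. By (2.1), $q_k$ is finite, and
$$q_k\le\tfrac32\eta+\max\{(1-\eta)q_k,\ 1+q_{k-2}/2\}.$$
Thus either $q_k\le3/2$, or $q_k\le1+q_{k-2}/2+\frac32\eta$ for every $\eta$. This proves the claim. Since $p_{k+2}=1+p_k/2\ge3/2$, the theorem follows by induction. ∎

**Theorem 3.2.** *Let $C_0\supset C_1\supset\cdots$ be closed convex subsets of $H$ with $\dim C_0\le d$, where $2\le d<\infty$. Suppose that they have a common point within distance $R$ of $x_1\in C_0$. Put $x_{n+1}=P_{C_n}x_1$ and $\delta_n=\operatorname{dist}(x_n,C_n)$. For every $p>p_d$ there is $M=M(d,p)$ such that*
$$\sum_{n=1}^\infty\delta_n^p\le MR^p.$$

*Proof.* We may assume $H=\mathbb R^d$, $x_1=0$ and $R=1$. Put $h_n=\|x_n\|^2\le1$. For $m>n$ we have $x_m\in C_n\subset C_{n-1}$, so the projection inequality gives
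$$\|x_m-x_n\|^2\le h_m-h_n,\qquad0\le\langle x_n,x_m-x_n\rangle\le\tfrac12(h_m-h_n).\tag{3.9}$$

Fix $\varepsilon\in(0,1]$ and let $I_\varepsilon=\{n:\delta_n\ge\varepsilon\}$. By (3.9), this set is finite, and $\|x_n\|\ge\varepsilon$ for all but its first element. Discard that element. For each remaining $n$ choose a unit vector $\nu_n$ with $\langle\nu_n,x_n-z\rangle\ge\varepsilon$ on $C_n$.

Divide the indices into $\lesssim\log(2/\varepsilon)$ sets, on each of which $|x_{n,i}|=\|x_n\|_\infty\in(\rho/2,\rho]$ for a fixed coordinate $i$ and a fixed $\rho\le1$. On such a set $0\le h_n/\rho\le d$. The vector
$$g_n=\nu_n-(\nu_{n,i}/x_{n,i})x_n$$
has $g_{n,i}=0$ and $\|g_n\|_\infty\le2$. By (3.9),
$$\langle g_n,x_n-x_m\rangle+(h_m-h_n)/\rho\ge\varepsilon\qquad(m>n).\tag{3.10}$$
Hence at most $1+2d/\varepsilon$ indices of this set have $\|g_n\|\le\varepsilon/2$.

Divide the others into $\lesssim\log(2/\varepsilon)$ subsets, on each of which $\pm g_{n,j}=\|g_n\|_\infty\in(\omega/2,\omega]$ with a fixed sign, a fixed $j\ne i$ and a fixed $\omega\le2$. Let a prime denote deletion of the coordinates $i,j$, and put
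$$\ell_n(\xi)=\pm\omega x_{n,j}-2h_n/\rho+\omega\langle\xi,x_n'\rangle,\qquad\xi_n=g_n'/\|g_n\|_\infty\in Q^{d-2}.$$
Multiplying (3.10) by $\omega/\|g_n\|_\infty\in[1,2)$ shows that this is a chain of depth $\varepsilon$. Its size is at most $3d$ by (3.9). Consequently
$$|I_\varepsilon|\lesssim\big(N_{d-2}(3d/\varepsilon)+1/\varepsilon\big)\log^2(2/\varepsilon).$$
By Theorem 3.1, this is at most $c(d,p')\varepsilon^{-p'}$ for any $p'\in(p_d,p)$. Since $\delta_n\le1$, summing over dyadic values of $\varepsilon$ completes the proof. ∎

**Corollary 3.3.** *Let $2\le d=\dim C<\infty$ and $p>p_d$, and let $A$ be monotone and $L$-Lipschitz.*

*(i) Let $S:C\to H$ be nonexpansive, and let $F(S)\cap\Omega$ have a point within distance $R$ of $x_1$. For (1.3), put $r_n=\|x_n-y_n\|+\|x_n-Sx_n\|$. Then, with $M=M(d,p,a)$,*
$$\sum_{n=1}^\infty r_n^p\le(MR)^p,\qquad\min_{1\le k\le n}r_k\le MRn^{-1/p}.$$

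*(ii) Let $S:C\to C$ satisfy (1.1) at least for $y\in F(S)$, and let $r_0$ and the parameters be as in Theorem A. For (1.2), put $r_n=\|x_n-y_n\|+\|t_n-S^nt_n\|$, $n\ge1$. Then, with $M=M(d,p,a,b,\kappa,r_0)$,*
$$\sum_{n=1}^\infty\big(r_n-M\sqrt{\theta_n}\big)_+^p\le M^p,\qquad\min_{n<k\le2n}r_k\le M\Big(n^{-1/p}+\max_{n<k\le2n}\sqrt{\theta_k}\Big).$$

*Proof.* By Lemma 2.3, Theorem 3.2 applies in both cases. Since $\|t_n-y_n\|\le(1-a)\|x_n-y_n\|$, we have $a\|x_n-y_n\|\le\|x_n-t_n\|$.

In (i), both $\|x_n-t_n\|$ and $\|x_n-Sx_n\|$ are at most $2\delta_n$. This proves the assertion.

In (ii), define $s_n\ge0$ by
$$s_n^2=\|z_n-x_n\|^2+(\alpha_n-\kappa)\hat\beta_n\|t_n-S^nt_n\|^2.$$
Each $z\in C_n$ satisfies $s_n^2-\theta_n\le2\langle z_n-x_n,z-x_n\rangle$. Hence $s_n^2-\theta_n\le2s_n\delta_n$, and so $s_n\le2\delta_n+\sqrt{\theta_n}$.

Next, $(\alpha_n-\kappa)\hat\beta_n\ge(a-\kappa)b/(1+r_0^2)$, and
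$$(\alpha_n+\hat\beta_n)(t_n-x_n)=z_n-x_n+\hat\beta_n(t_n-S^nt_n).$$
Therefore $r_n\le c(a,b,\kappa,r_0)s_n$, and the conclusion follows from Theorem 3.2. ∎

**Remark 3.4.** Corollary 3.3 improves the standard estimate in three respects.

1. The summability exponent $2$ is lowered in every finite dimension.
2. No error bound, uniqueness of the solution, or boundedness of $C$ or $F(S)\cap\Omega$ is required.
3. The conclusions remain valid if any further closed convex constraints that retain the solutions are added to $C_n$.

We next show that $p_d$ cannot be lowered.

**Theorem 3.5.** *Let $d\ge2$ and $0<p<p_d$. The following statements hold for all sufficiently small $\varepsilon>0$, with $x_1=0$ and with a point of $F(S)\cap\Omega$ in the unit ball.*

*(i) Fix $a,b$, and let $H=\mathbb R^{d+1}$, $C=\mathbb R^d\times\{0\}$ and $L=1$. There are a $1$-Lipschitz gradient $A$ of a convex function on $C$ and a nonexpansive $S:C\to H$ such that (1.3), with any admissible step sizes, satisfies*
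$$\|x_n-y_n\|\ge\varepsilon\qquad\text{for all }n\le\varepsilon^{-p}.$$

*(ii) Let $H=C=\mathbb R^d$ and $A=0$. There is a Lipschitz quasi-nonexpansive $S:C\to C$ such that (1.2), with $\kappa=\gamma_n=c_n=0$, $\beta_n=\frac12$ and $\alpha_n=1-\hat\beta_n$, satisfies $\|t_n-S^nt_n\|\ge\varepsilon$ for at least $\varepsilon^{-p}$ indices $n$.*

*Proof.* Put $k=d-2$ and let $T$ be large. We first construct the iterates and then the mappings.

**Step 1.** We claim that there are $M_1,\dots,M_k\ge1$ and a sequence $(j_n,h_n)\in\mathbb Z^k\times\mathbb Z$ of length $N\asymp T^{p_{k+2}}$, starting at $0$, such that $|j_{n,l}|\le M_l$ and
$$h_m-h_n+\|j_m-j_n\|_1\ge1\qquad(m>n),\tag{3.11}$$
$$V\big(\{(M_1j_{n,1},\dots,M_kj_{n,k},h_n)\}\big)\lesssim T\sqrt{\log T}.\tag{3.12}$$

For $k=0$, take $h_n=n-1$ and $N=\lfloor T\rfloor$.

For $k=1$, take a power of two $M_1=M\asymp T^{1/3}$. For $t=0,\dots,M^2-1$ in turn, let $(i,i')$ run through the Z-order, and list
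$$(j,h)=(i-i',\ 2Mt+i+i').$$
There are $M^4\asymp T^{4/3}$ terms. If two terms have the same $t$, the left side of (3.11) is twice the larger increment of $i,i'$, which is positive by Lemma 2.6. If they have different $t$, then $h_m-h_n\ge2$. The monotone part $2Mt$ has $V\le2M^3$. The remaining part has $V^2\lesssim M^6\log M$ by Lemma 2.6. So (3.12) holds.

For $k\ge2$, start from the sequence for $k-2$, of length $N'\asymp T^{p_k}$. Take a power of two $M_{k-1}=M_k=M\asymp T^{(2-p_k)/4}$. Replace each term by $M^2$ terms, appending to $j$ the points of the Z-order. Then (3.11) persists, and the length becomes
$$N'M^2\asymp T^{1+p_k/2}=T^{p_{k+2}}.$$
The two new coordinates in (3.12) have $V^2\lesssim N'M^4\log M\lesssim T^2\log T$. This proves the claim.

**Step 2.** Put $s_n=\|j_n\|^2+h_n$, and append a last term with $j_{N+1}=0$ and $h_{N+1}=s_*:=2+\max_{n\le N}s_n$. Condition (3.11) still holds. Let
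$$v_n=(M_1j_{n,1},\dots,M_kj_{n,k},s_n)\in\mathbb R^{d-1}.$$
The increments of $\|j_n\|^2$ are bounded by $2\sum_lM_l|j_{m,l}-j_{n,l}|$. Hence $\Lambda:=V(v)\lesssim T\sqrt{\log T}$. Also $\|v_n\|\le\Lambda$, since $v_1=0$.

We claim that there are points $w_n=(v_n,\chi_n)\in\mathbb R^d$ with
$$w_1=0,\qquad\|w_n\|\le3\Lambda,\qquad\langle w_n,w_m-w_n\rangle\ge0\quad(m>n).\tag{3.13}$$

Let $\omega_n=V(v_1,\dots,v_n)^2$, so that $\|v_m-v_n\|^2\le\omega_m-\omega_n\le\Lambda^2$ for $m>n$. Put $\chi_1=0$ and
$$\chi_n=(5\Lambda^2+2\omega_n-\|v_n\|^2)^{1/2}\ge2\Lambda\qquad(n\ge2).$$
For $m>n\ge2$ we have $|\chi_m^2-\chi_n^2|\le4\Lambda\sqrt{\omega_m-\omega_n}$. Thus $|\chi_m-\chi_n|^2\le\omega_m-\omega_n$, and
$$\|w_m-w_n\|^2\le2(\omega_m-\omega_n)=\|w_m\|^2-\|w_n\|^2.$$
This proves (3.13).

For $n\le N$, define
$$D_n=\{z\in\mathbb R^d:\langle w_{n+1},z-w_{n+1}\rangle\ge0\},\qquad g_n=(2j_{n,1}/M_1,\dots,2j_{n,k}/M_k,-1,0).$$
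The half-space $D_n$ contains every $w_m$ with $m>n$, and $P_{D_n}0=w_{n+1}$. It does not contain $w_n$, because $w_n\ne w_{n+1}$ and $\|w_n\|\le\|w_{n+1}\|$.

Moreover, $1\le\|g_n\|^2\le4d$, and for $m>n$,
$$\Delta_{nm}:=\langle g_n,w_n-w_m\rangle=h_m-h_n+\|j_m-j_n\|^2.$$
Every integer $i$ satisfies $i^2\ge\max\{|i|,2|i|-1\}$. So (3.11) implies
$$\Delta_{nm}\ge1,\qquad\|j_m-j_n\|_1\le\Delta_{nm}+k\le d\,\Delta_{nm}.\tag{3.14}$$

**Step 3.** We prove (i), identifying $C$ with $\mathbb R^d$. Define
$$A(u_1,\dots,u_k,s,\chi)=\frac1{6d}\Big(\frac{2u_1}{M_1^2},\dots,\frac{2u_k}{M_k^2},\ \max\{-1,s-s_*\},\ 0\Big).$$
This is a $1$-Lipschitz gradient of a convex function, and it vanishes at $q:=w_{N+1}$.

Suppose $x_n=w_n$, and put $\mu=\lambda_n/(6d)$. Then $y_n=w_n-\mu g_n$ and $t_n=w_n-\mu\tilde g_n$. Here $\tilde g_n$ is obtained by multiplying the $l$th coordinate of $g_n$ by $1-2\mu/M_l^2$ for each $l\le k$. By (3.14), for $m>n$,
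$$\frac{\|t_n-w_m\|^2-\|w_n-w_m\|^2}{2\mu}\le-\Delta_{nm}+4\mu\|j_m-j_n\|_1+2\mu d\le0.\tag{3.15}$$

Next put $Sq=q$. For $n\le N$ and small $\zeta_n>0$, put
$$Sw_n=(w_n+\zeta_nw_{n+1},\eta_n)\in\mathbb R^{d+1},\qquad\eta_n=\big(2\zeta_n\langle w_{n+1},w_{n+1}-w_n\rangle-\zeta_n^2\|w_{n+1}\|^2\big)^{1/2}.$$
The inner product is positive because $w_n\notin D_n$. Thus $\eta_n>0$, and $\eta_n/\zeta_n\to\infty$ as $\zeta_n\to0$. For $z\in C$,
$$\|Sw_n-z\|^2-\|w_n-z\|^2=-2\zeta_n\langle w_{n+1},z-w_{n+1}\rangle.\tag{3.16}$$
In particular, $\|Sw_n-Sq\|\le\|w_n-q\|$.

For $n<m\le N$ and fixed $\zeta_n$, (3.16) gives
$$\|Sw_n-Sw_m\|^2\le\|w_n-w_m\|^2-2\eta_n\eta_m+O(\zeta_m)\qquad(\zeta_m\to0).$$
Choosing $\zeta_1,\zeta_2,\dots$ successively small enough therefore makes $S$ nonexpansive on $\{w_1,\dots,w_{N+1}\}$. Extend it to $C$ by Lemma 2.2.

By induction, (3.15) and (3.16) show that $\{w_m:m>n\}\subset C_n\subset D_n$, and hence $x_{n+1}=w_{n+1}$, for $n\le N$. Consequently $\|x_n-y_n\|\ge b/(6d)$ for $n\le N$.

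Rescale the whole construction by $1/(3\Lambda)$, which preserves Lipschitz constants. Then $\|q\|\le1$, and the first $N\asymp T^{p_d}$ residuals are $\gtrsim b/(T\sqrt{\log T})$. Taking $T=\varepsilon^{-s}$ with $p/p_d<s<1$ proves (i).

**Step 4.** We prove (ii). With the stated parameters, $t_n=x_n$, and the inequality defining $C_n$ becomes $\|S^nx_n-z\|\le\|x_n-z\|$. These parameters are admissible with $a=b=\frac14$ whenever $\|x_n\|\le1$.

Let $H_n=\{z:\langle g_n,w_n-z\rangle\ge1\}$. By (3.14), it contains $w_m$ for $m>n$. Impose the half-spaces $H_1,D_1,\dots,H_N,D_N$ one at a time, projecting $0$ onto the intersection after each. Skip $D_n$ if the current projection is already $w_{n+1}$.

The projection just before $H_n$ is $w_n$. The projection just before $D_n$ has norm at most $\|w_{n+1}\|$. Hence every half-space that is imposed excludes the current projection.

Let $x_i$ be the projection before the $i$th imposed half-space, and let $x_i^+$ be its mirror image in the boundary of that half-space. The points $x_i$ are distinct and differ from $q$, and $\|x_i^+-q\|\le\|x_i-q\|$.

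Prescribe an orbit of $i$ steps from $x_i$ to $x_i^+$, using new, distinct intermediate points on the sphere of radius $\|x_i-q\|$ about $q$. This defines $S$ at finitely many points $y\ne q$, with $Sy\ne y$ and $\|Sy-q\|\le\|y-q\|$.

Choose disjoint closed balls of radius $\rho$ about these points, so that the ball about $y$ misses the segment $[q,Sy]$. On that ball put
$$Sx=q+(1-\|x-y\|/\rho)(Sy-q),$$
and put $Sx=q$ elsewhere. Then $S$ is Lipschitz and $F(S)=\{q\}$. Since $\rho\le\|y-q\|$, on each ball
$$\|Sx-q\|\le\|y-q\|-\|x-y\|\le\|x-q\|.$$
So $S$ is quasi-nonexpansive.

As $S^ix_i=x_i^+$, algorithm (1.2) imposes exactly the half-spaces above. At the $N$ steps that impose some $H_n$, its residual is $2/\|g_n\|\ge1/\sqrt d$. Rescaling and choosing $T$ as in Step 3 completes the proof. ∎

**Remark 3.6.** The improvement comes from retaining the half-spaces. The CQ method projects $x_1=0$ onto the intersection of the newest half-space with $\{z:\langle x_n,z-x_n\rangle\ge0\}$. It can need $\varepsilon^{-2}$ steps already in the plane.

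To see this, let $0<\varepsilon<1$, and for $n\ge2$ put
$$x_n=((-1)^n\varepsilon,s_n),\qquad s_2=1,\qquad s_{n+1}=s_n+2\varepsilon^2/s_n.$$
Let the boundary of the $n$th half-space pass through $x_{n+1}$, with inner normal $x_2$ if $n=1$ and $((-1)^{n+1},1)$ otherwise. For $n\ge2$, both constraints are active at $x_{n+1}$, and $x_{n+1}$ is a nonnegative combination of their inner normals. So these points are the CQ iterates.

For $n\le\varepsilon^{-2}$, the $n$th half-space contains $(0,4)$ and lies at distance at least $\varepsilon$ from $x_n$. The interpolation in Step 4 realizes these half-spaces by one Lipschitz quasi-nonexpansive mapping.

**Remark 3.7.** Theorem 3.5 shows that $p_d$ is the critical exponent in Theorem 3.2, in both estimates of Corollary 3.3(i), and in the first estimate of Corollary 3.3(ii). We have not settled the endpoint $p=p_d$. For $d\ge3$, we also leave open whether the one-half-space algorithm (1.2) has a better best-residual rate, and whether its summability exponent drops under the full inequality (1.1).

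The lower bounds concern these algorithms rather than all algorithms. For a single nonexpansive self-mapping, for example, Halpern's iteration has residual $O(1/n)$ [18].
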